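# Realizability Decides Whether RL Is Singly, Doubly, or Triply Exponential in the Effective Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning (RL) environments are solved by acting greedily on $Q^k$, the result of applying $k-1$ steps of value iteration to the random policy's Q-function $Q^1$. Laidlaw et al. (2024) showed that their algorithm SQIRL learns such stochastic environments at a cost exponential only in an *effective horizon*, provided its function class contains all of $Q^1,\dots,Q^k$. We determine how far this requirement can be weakened. If any one of these $k$ functions is missing, every algorithm needs a number of episodes *doubly* exponential in the effective horizon, even when the class contains all other iterates and $Q^*$. Under the standard assumption that the class contains $Q^*$, the cost is *triply* exponential. Both rates are attained using only uniformly random episodes. For fixed $k$ and a fixed number of actions, at least eight, our bounds classify every possible set of realizable iterates.

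## 1 Introduction

Worst-case theory predicts that random exploration needs exponentially many episodes, yet it often works. The effective horizon offers an explanation. Laidlaw et al. (2023) observed that in many deterministic benchmarks it is optimal to act greedily on $Q^k$ for a small $k$. If $Q^k$ separates the best actions from the rest by a gap $\Delta$, then with $A$ actions the exponential factor in the sample complexity is only $A^k/\Delta^2$. Its logarithm to base $A$ is the effective horizon $\bar H_k$. Laidlaw et al. (2024) extended this result to stochastic environments with SQIRL, which estimates $Q^1,\dots,Q^k$ by regression.

The stochastic result uses an assumption that the deterministic one does not: the function class must contain every one of $Q^1,\dots,Q^k$. This looks like an artifact of the algorithm. The final policy depends only on $Q^k$, and an agent that can represent $Q^*$ can already represent optimal behavior. One might hope that a better algorithm would need only one of these two functions.

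We show that no such algorithm exists, and we find the price of each weaker assumption (Table 1).

| Functions known to be in the class | Cost in terms of $\Delta$ | Growth in $\bar H_k$ |
|---|---|---|
| All of $Q^1,\dots,Q^k$ (SQIRL) | $\widetilde O(1/\Delta^2)$ | exponential |
| Not all of these, but $Q^k$, or both $Q^{k+1}$ and $Q^*$ | $\exp(\Theta(1/\Delta))$ | doubly exponential |
| $Q^*$, but neither $Q^k$ nor $Q^{k+1}$ | $\exp(\exp(\Theta(1/\Delta)))$ | triply exponential |
| Neither $Q^k$ nor $Q^*$ | $\infty$ | not learnable |

*Table 1: Worst-case episodes for fixed $k$ and $A\ge 8$, up to polynomial factors in the horizon and the logarithm of the class size, when greedy actions are optimal at every state. The last three rows are new.*

Thus each of SQIRL's $k$ realizability conditions is needed separately, and strategic exploration cannot replace any of them. The optimal Q-function is also much less useful to the learner than the random policy's Q-function. With $k=1$, we construct environments of horizon $T$ and effective horizon $O(\log\log T)$ in which $Q^*$ is realizable and learning takes $2^{T-6}$ episodes.

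## 2 Setup and Related Work

We consider episodic MDPs with horizon $T$, finitely many states, and $A\ge2$ actions. The timestep $t$ is part of the state. Rewards $R(s,a)$ are nonnegative and sum to at most 1 along every trajectory. We write $J(\pi)$ for the expected return of a policy and $J^*$ for its maximum. A policy is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$. The learner runs episodes from the initial distribution and may choose its actions in any adaptive way.

Let $V^0$ be the value function of the uniformly random policy. For $i\ge1$, define
$$Q^{i}(s,a)=R(s,a)+E[V^{i-1}(s')\mid s,a],\qquad V^i(s)=\max_a Q^i(s,a),$$
with all values zero after step $T$. Since $V^0\le V^1$, we have $Q^1\le Q^2\le\dots\le Q^*$. At time $t$, we have $Q^i=Q^*$ whenever $t+i>T$.

Fix $k$. An action is *greedy* if it maximizes $Q^k(s,\cdot)$ and *optimal* if it maximizes $Q^*(s,\cdot)$. Following Laidlaw et al. (2024), an MDP is *$k$-QVI-solvable* if every greedy policy has return $J^*$. Its *$k$-gap* is the largest $\Delta_k\le1$ such that $Q^k(s,a)\le V^k(s)-\Delta_k$ for every state $s$ and non-greedy action $a$. The effective horizon at depth $k$ is $\bar H_k=k+\log_A(1/\Delta_k^2)$.

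We call an MDP *uniformly* $k$-QVI-solvable if greedy actions are optimal at every state. Requiring this makes lower bounds stronger. We treat both versions.

The learner is given a finite class $\mathcal H$ of functions from state-action pairs to $[0,1]$. Using a separate function for each timestep would change $\log|\mathcal H|$ by at most a factor of $T$.

### 2.1 Related work

The closest result is that of Laidlaw et al. (2024, Table 1 and Appendix A). Suppose the MDP is $k$-QVI-solvable, $Q^1,\dots,Q^k\in\mathcal H$, and $\mathcal H$ has pseudo-dimension at most $d$, as it does when $|\mathcal H|\le2^d$. Then SQIRL with least-squares regression is $\epsilon$-optimal with high probability after
$$\widetilde O\big(k5^kT^2d\,A^{\bar H_k}/\epsilon\big)\ \text{episodes}.\tag{1}$$
In deterministic MDPs no function class is needed (Laidlaw et al., 2023).

Exponential lower bounds under $Q^*$-realizability are known for finite classes (Krishnamurthy et al., 2016), for linear classes (Weisz et al., 2021), and with a gap in $Q^*$ (Wang et al., 2021). These results do not control the effective horizon. The standard combination lock, for example, has $\bar H_k\ge T$ for every $k$.

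Our constructions hide information in a large set of states that the learner almost never revisits. This device appears in Foster et al. (2022), Jia et al. (2023, 2024), and Krishnamurthy et al. (2025). What is new here is that we hide one or two prescribed iterates while keeping all the others realizable and preserving a gap in $Q^k$. Our triply exponential bound also uses ties between optimal actions, an obstacle that Chen and Jiang (2022) discuss in offline RL.

Our upper bounds use importance sampling from random trajectories (Kearns et al., 1999). One policy uses inverse gap weighting (Abe and Long, 1999). One proof follows a stored plan until a better one appears, as in fortified rollout (Bertsekas et al., 1997).

## 3 Realizability and the Effective Horizon

Let $I\subseteq\{1,2,\dots\}\cup\{*\}$. We say $\mathcal H$ is *$I$-realizable* if $Q^i\in\mathcal H$ for all $i\in I$. Since $Q^i=Q^*$ for $i\ge T$, we assume that every infinite $I$ contains $*$. SQIRL's assumption is $I=[k]=\{1,\dots,k\}$.

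An algorithm *solves* a family of MDPs if, in every member, it returns a $1/20$-optimal policy with probability at least $19/20$.

**Definition 3.1 (Cost).** Let $N_I(\Delta,T,d)$ be the least number of episodes that suffices, for every state space and every class with $|\mathcal H|\le2^d$, to solve all uniformly $k$-QVI-solvable MDPs of horizon $T$ for which $\Delta_k\ge\Delta$ and $\mathcal H$ is $I$-realizable. The *cost* of $I$ is
$$C_I(\Delta)=\sup_{T\ge k,\ d\ge1}\ N_I(\Delta,T,d)/(Td)^3 .$$

The denominator discards polynomial factors. Any larger exponent gives the same result.

**Theorem 3.2 (Classification).** *Fix $k\ge1$ and $A\ge8$. As $\Delta\to0$:*

*(a) If $[k]\subseteq I$, then $C_I(\Delta)=\widetilde O(1/\Delta^2)$.*

*(b) If $[k]\not\subseteq I$, and either $k\in I$ or $\{k+1,*\}\subseteq I$, then $C_I(\Delta)=\exp(\Theta(1/\Delta))$.*

*(c) If $*\in I$ and $k,k+1\notin I$, then $C_I(\Delta)=\exp(\exp(\Theta(1/\Delta)))$.*

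*(d) If $k,*\notin I$, then $C_I(\Delta)=\infty$.*

*If "uniformly" is removed from Definition 3.1, the cases with $k\in I$ are unchanged, and the cost is infinite whenever $k\notin I$.*

The four cases cover every $I$. Part (a) is (1). Since $1/\Delta_k=A^{(\bar H_k-k)/2}$, parts (b) and (c) are doubly and triply exponential in the effective horizon. All proofs are in the appendix.

### 3.1 Hard environments

We say a family *requires $m$ episodes* if no algorithm solves it with fewer, even when the algorithm knows the family. Throughout this subsection, $k\ge1$ and $A\ge8$.

**Making control look like chance.** In our environments the agent enters a secret key one bit at a time. While its bits are correct, it can choose between a good and a bad outcome. After a wrong bit, a coin chooses instead. Lookahead detects this loss of control, which gives the correct bit a gap. However, the action that produces the good outcome depends arbitrarily on a seed drawn at the start of the episode. A learner that never sees a seed twice observes fair coins either way.

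**Hiding one iterate.** The class can stay small only if the realizable iterates give both outcomes the same value. We arrange this by making both outcomes lead to the same hazard, with the bad outcome placing it one step later. Exactly one lookahead depth can tell them apart.

**Theorem 3.3.** *For every $j\in[k]$ and $n\ge5$, there is a family of uniformly $k$-QVI-solvable MDPs with $T=n(k+1)+1$ and $\Delta_k\ge1/(64n)$ that requires $2^{n-5}$ episodes. A single class of size at most $T2^n$ contains $Q^*$ and all $Q^i$ with $i\ne j$ for every member.*

**Reusing the gap.** Each bit of that key uses up $\Theta(\Delta)$ of the range of returns, which limits the key to $O(1/\Delta)$ bits. When $Q^k$ and $Q^{k+1}$ are both hidden, the range can be reused. We put the agent on a ladder with $L$ levels, where a good outcome moves it up one level and a bad outcome moves it down two. The greedy policy reaches the top in $L$ steps. The learner drifts downward and is likely to stay below the top for exponentially many steps, so the key can be exponentially long.

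**Theorem 3.4.** *For all integers $L,n$ with $5\le n\le\frac14(3/2)^L$, there is a family of uniformly $k$-QVI-solvable MDPs with $T=n+k$ and $\Delta_k\ge1/(160L+80)$ that requires $2^{n-5}$ episodes. A single class of size at most $T2^n$ contains $Q^*$ and all $Q^i$ with $i\notin\{k,k+1\}$ for every member.*

A single hidden choice handles the remaining cases.

**Proposition 3.5.** *Let $\Delta\le1/176$. If $k,*\notin I$, then $C_I(\Delta)=\infty$. Without the uniformity requirement, the same holds whenever $k\notin I$.*

### 3.2 Matching upper bounds

An *intervention* of a policy is a timestep at which its action distribution is not uniform over all $A$ actions. We show that a gap limits the number of interventions needed to act optimally, however long the horizon is. The number we obtain depends on which Q-functions are used to define the policy.

1. **From $Q^k$:** choose uniformly among the greedy actions.
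2. **From $Q^{k+1}$ and $Q^*$:** choose among the optimal actions with probability proportional to $\min\{1,\lambda/\xi(s,a)\}$. Here $\xi(s,a)=\max_{a'\text{ optimal}}Q^{k+1}(s,a')-Q^{k+1}(s,a)$, and $\lambda/0=\infty$.
3. **From $Q^*$:** choose uniformly among the optimal actions.

In Policy 2, $\lambda$ is $\Delta$ times a positive constant that depends only on $k$ and $A$; see (7).

**Lemma 3.6 (Few interventions).** *Suppose the MDP is uniformly $k$-QVI-solvable with $\Delta_k\ge\Delta$. Each of the three policies is optimal. From any state, the expected number of interventions of Policy $p$ is at most $K_p$, where*
$$K_1=\frac{(2A)^{k+1}}{\Delta},\qquad K_2=\frac{2A+2}{\lambda},\qquad K_3=2n_0A^{n_0},\quad n_0=\lceil2kA/\Delta\rceil .$$
*For Policy 1, ordinary $k$-QVI-solvability suffices.*

Substituting members of $\mathcal H$ for the Q-functions in one of these definitions gives a set $\Pi$ of at most $|\mathcal H|^2$ candidate policies. We evaluate all of them from the same random episodes.

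> **Algorithm 1: Truncated importance sampling** $(\Pi,m,\tau)$
>
> 1. Collect $m$ episodes with the uniformly random policy.
> 2. For each $\pi\in\Pi$ and each episode, count the visited states at which $\pi$ is not uniform. Call this count $D_\pi$, and compute
> $$Z_\pi=\mathbf 1[D_\pi<\tau]\ \Big(\prod_{t=1}^T A\,\pi(a_t\mid s_t)\Big)\sum_{t=1}^TR(s_t,a_t).$$
> 3. Return the policy with the largest average $Z_\pi$.

**Theorem 3.7.** *Under the conditions of Lemma 3.6, suppose $\mathcal H$ contains the Q-functions that define Policy $p$. Let $\epsilon,\delta\in(0,1)$ and $\tau=\lceil2K_p\rceil\lceil\log_2(2/\epsilon)\rceil$. Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
$$m=O\big(A^{\tau}\epsilon^{-2}\log(2|\mathcal H|/\delta)\big)\ \text{episodes}.$$

Together, the bounds show how small the effective horizon must be to help a learner that can represent only $Q^*$.

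**Corollary 3.8.** *Fix $A\ge8$ and $\eta\in(0,1)$. Consider uniformly $k$-QVI-solvable MDPs with $Q^*\in\mathcal H$. If $\bar H_k\le(2-\eta)\log_A\log T$, then $\exp(T^{o(1)})\log(2|\mathcal H|)$ episodes suffice to solve them, whatever the value of $k$. On the other hand, for every $T\ge6$, some family with $k=1$, $\log|\mathcal H|=O(T)$ and $\bar H_1\le2\log_A\log T+O(1)$ requires $2^{T-6}$ episodes.*

## 4 Conclusion

In stochastic environments, a low effective horizon yields a SQIRL-like guarantee exactly when the realizable iterates include all of $Q^1,\dots,Q^k$. An explanation of deep RL based on the effective horizon therefore needs some assumption about the network beyond its ability to represent optimal values.

Our results are worst-case and statistical, and Algorithm 1 enumerates the function class. We have not determined the best dependence of the constants on $k$ and $A$, or the classification for fewer than eight actions.

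# Appendix

## A Building blocks for the lower bounds

We describe each hard family using eight actions,
$$(b,c,e)\in\{0,1\}\times\{-1,+1\}\times\{0,1\}.$$
All rewards are paid at step $T$. An increasing affine map of the final rewards therefore transforms every $Q^i$ in the same way, so we may normalize at the end.

For $A>8$, give each additional action the average transition law and average reward of the eight. By backward induction, its Q-values are the averages of theirs and no $V^i$ changes. It is greedy only when all eight are. Solvability and realizability are thus preserved, and the gap shrinks by a factor of at most 8. The statements in Section 3.1 include this factor.

### A.1 Masked locks

A *masked lock of length $n$* is a family of MDPs $\mathcal M_{\theta,\sigma}$ on a common state space, indexed by a key $\theta\in\{0,1\}^n$ and a mask $\sigma:[4^n]\times[T]\to\{-1,+1\}$. It has the following form.

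- The initial state holds a uniformly random seed $x\in[4^n]$, which is kept throughout the episode, and an empty string.
- Designated state-action pairs *append* the bit $b$ to the string, at most $n$ times per episode. The agent is *on-key* while the string is a prefix of $\theta$.
- Designated state-action pairs *draw an outcome* $o\in\{-1,+1\}$. If the agent is on-key, counting any bit appended by the current action, then $o=\sigma(x,t)\,c$. Otherwise $o$ is a fair coin. The component $c$ has no other effect.
- Apart from this rule, the dynamics and rewards depend on $(\theta,\sigma)$ only through a test of whether the string equals $\theta$.

In the *null MDP* $\mathcal M_0$, every outcome is a fair coin and the test always fails.

Changing the mask only permutes the actions at each state, so no $V^i$ depends on $\sigma$. Call $Q^i$ *blind* if, at every on-key draw, both outcomes give the same value of $Q^i$. A blind $Q^i$ depends only on $\theta$. There are at most $T$ distinct iterates for each key, so the blind iterates of the whole family form a class of size at most $T2^n$.

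**Lemma A.1.** *Suppose $n\ge5$, every $\mathcal M_{\theta,\sigma}$ has optimal return 1, and $\mathcal M_0$ has optimal return at most $5/6$. Then the family requires $2^{n-5}$ episodes.*

*Proof.* Draw $\theta$ and $\sigma$ uniformly. Run an algorithm for $m<2^{n-5}$ episodes, and run its output policy for one more. Consider the transcript of these $m+1$ episodes, including all outcomes. If an additional action is used before step $T$, regard the environment as drawing one of the eight actions, and record that draw too.

Let $\mathcal E$ be the event that two episodes share a seed or that some episode enters the whole key. In $\mathcal M_0$, the transcript is independent of $\theta$, so
$$P_0(\mathcal E)\le(m+1)2^{-n}+(m+1)^24^{-n}\le\tfrac1{32}+\tfrac1{1024}.$$

Fix $\theta$ and a transcript outside $\mathcal E$. Every test in it fails, and every entry of the mask is consulted at most once. After averaging over $\sigma$, each outcome contributes a factor of $1/2$ to its probability, just as in $\mathcal M_0$. The transcript therefore has the same probability in both experiments. Hence the expected return of the output policy is at most
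$$\tfrac56+\tfrac1{32}+\tfrac1{1024}<0.87 .$$
An algorithm that solves the family has expected return at least $(19/20)^2>0.9$. ∎

### A.2 Corridors

A corridor is a subproblem whose lookahead values and optimal value can be set separately. Let $v=(v_0,v_1,\dots)$ be a bounded nondecreasing sequence of integers, and let $w\ge1+\max_iv_i$ be a real number. The corridor state $\langle v,w\rangle$ behaves as follows.

- At a time $t<T$, actions with $e=0$ lead to $\langle(v_1,v_2,\dots),w\rangle$. Actions with $e=1$ lead to $\langle2v_0-v_1,w\rangle$, where a number denotes a constant sequence.
- At time $T$, actions with $e=0$ pay $w$, and actions with $e=1$ pay $2v_0-w$.

**Lemma A.2.** *At time $t$, the state $\langle v,w\rangle$ has $V^i=v_i$ if $t+i\le T$, and $V^i=w$ otherwise. Inside a corridor, greedy actions are optimal and the gap is at least 1. If $v$ has entries in $[0,M]$, or is a constant in $[-M,M]$, then all final rewards lie in $[-2M-w,w]$.*

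*Proof.* At time $T$, the two rewards have mean $v_0$ and maximum $w$, and they differ by at least 2. For $t<T$, use backward induction. First, $V^0=\frac12v_1+\frac12(2v_0-v_1)=v_0$. For $1\le i\le T-t$, the values of $Q^i$ are the integers $v_i$ and $2v_0-v_1\le v_i$. For larger $i$, both are $w$. In particular, every action before time $T$ is optimal.

For the last claim, the leading entry of any reachable sequence has the form $v_i$ or $2v_i-v_{i+1}$, and so is at least $-M$. ∎

## B Proofs

### B.1 Proof of Theorem 3.3

**Construction.** Let $\gamma=1/(4n)$. An episode has $n$ rounds and then a final step. Each round has positions $0,\dots,k$.

At position 0, every action appends $b$. At position $k-j$, every action draws an outcome $o$, which the state remembers until the round ends. Put $q=k-1$ if $o=+1$, and $q=k$ if $o=-1$. Position $q$ is a *hazard*, provided $q>k-j$. This proviso fails only when $j=1$ and $o=+1$, in which case the round has no hazard.

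At a hazard in round $r$, actions with $e=1$ lead to an absorbing state with final reward $h_r-2\gamma$. All other actions advance to the next position. At the final step, the reward is $1-e$ if the string equals $\theta$, and $1/2$ otherwise.

Here $h_r$ is the random policy's value on completing round $r$, defined backward from $h_n=1/2$. It does not depend on the string, since outcomes are fair under random actions. We have $h_r-\gamma\le h_{r-1}\le h_r$, so every absorbing reward lies in $[0,1/2)$.

**Values within a round.** Fix a round $r$ and the string after its position 0. Let $z$ be the state that follows the round, which we regard as position $k+1$. Define $F(u)=V^{\max\{u-k-1,\,0\}}(z)$. Then $F(u)\ge h_r$, with equality for $u\le k+1$. We claim that at each position $p>k-j$, for all $i\ge0$,
$$V^i=F(p+i)-\gamma\,\mathbf 1[p+i\le q].\tag{2}$$

This holds at $p=k+1$, and we proceed backward. At a position that is not a hazard, $V^0$ equals the next state's $V^0$, and $V^i$ equals the next state's $V^{i-1}$ for $i\ge1$. Both agree with (2). At a hazard, $V^0=\frac12h_r+\frac12(h_r-2\gamma)=h_r-\gamma$. For $i\ge1$, we get $V^i=\max\{F(q+i),h_r-2\gamma\}=F(q+i)$. This proves (2).

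**Realizability.** By (2), an action that draws a given outcome has
$$Q^i=F(k-j+i)-\gamma\,\mathbf 1[k-j+i\le q].\tag{3}$$
The indicator differs between $q=k-1$ and $q=k$ only when $i=j$. Thus every $Q^i$ with $i\ne j$ is blind, including $Q^*=Q^T$.

**Solvability and gap.** For $i=j$, equation (3) reads $Q^j=h_r-\gamma\mathbf 1[o=-1]$. The positions strictly between 0 and $k-j$ offer no choice. At position 0, the values of $Q^k$ are therefore as follows.

- An action that leaves the agent off-key has value $h_r-\gamma/2$.
- If $j<k$, an action that keeps the agent on-key has value $h_r$.
- If $j=k$, such an action has value $h_r$ or $h_r-\gamma$ according to its outcome, and both outcomes are available.

At a hazard, advancing beats leaving by at least $2\gamma$. At the final step, rewards either tie or differ by 1. At all other states the values of $Q^k$ tie; at the draw with $j<k$, this follows from (3). Hence $\Delta_k\ge\gamma/2=1/(8n)$.

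From any on-key state that is not absorbing, a greedy policy stays on-key, passes every hazard, and earns 1. From an off-key state that is not absorbing, it passes every hazard and earns $1/2$, the largest reward available. The MDP is thus uniformly $k$-QVI-solvable. The null MDP has optimal return $1/2$, and Lemma A.1 applies. ∎

### B.2 Proof of Theorem 3.4

**The ladder.** For a level $0\le\ell<L$, let $\ell^+=\ell+1$ and $\ell^-=\max\{\ell-2,0\}$. Consider the walk that moves to each with probability $1/2$ and stops at $L$. Let $p_t(\ell)$ be the probability that it reaches $L$ by time $n+1$, starting from $\ell$ at time $t$.

The expected one-step increase of $(3/2)^\ell$ is $1/4$ at $\ell=0$ and $1/8$ at $\ell=1$. For $2\le\ell<L$ it is negative, since $\frac12(\frac32+\frac49)<1$. Our hypothesis gives $(3/2)^L\ge4n\ge20$, so
$$p_1(0)\le(1+n/4)(2/3)^L\le\tfrac1{20}+\tfrac1{16}<\tfrac18.\tag{4}$$

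**Construction.** Put $M=2L+1$ and $w_t(\ell)=2M(1+p_t(\ell))$. For $0\le\ell\le L$, define the nondecreasing sequence $\nu(\ell)=(\nu_0(\ell),\nu_1(\ell),\dots)$ by
$$\nu_i(\ell)=\begin{cases}0&i<k-1,\\2\ell&i=k-1,\\2\ell+1&i=k,\\M&i>k.\end{cases}$$
For $\ell<L$, let
$$\beta_\ell=4\nu_0(\ell)-\nu_0(\ell^+)-\nu_0(\ell^-)-\nu_1(\ell).$$
If $k\ge2$, then $\beta_\ell=-\nu_1(\ell)$. If $k=1$, then $\beta_0=-3$, $\beta_1=1$, and $\beta_\ell=2\ell+1$ for $\ell\ge2$. In all cases $-M\le\beta_\ell\le\nu_1(\ell)$.

A *ladder state* consists of a time $t\le n$, the seed, a string of length $t-1$, and a level $\ell<L$. The episode starts at level 0. There are three kinds of actions.

- **First exit** ($e=1$, $b=0$). Go to the corridor $\langle(\nu_1(\ell),\nu_2(\ell),\dots),w_t(\ell)\rangle$.
- **Second exit** ($e=1$, $b=1$). Go to the corridor $\langle\beta_\ell,w_t(\ell)\rangle$.
- **Move** ($e=0$). Append $b$, draw an outcome, and set $\ell'=\ell^+$ or $\ell'=\ell^-$ accordingly. If $\ell'<L$ and $t<n$, go to the ladder state at level $\ell'$. Otherwise go to the corridor $\langle\nu(\ell'),w\rangle$. Here $w=4M$ if $\ell'=L$ or the string equals $\theta$, and $w=2M$ otherwise.

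By Lemma A.2, all final rewards lie in $[-6M,4M]$.

**Optimal values.** Every move that keeps the agent on-key has $Q^*=4M$, whatever its outcome, because the agent can go on entering the key. At an off-key ladder state, *every* action has $Q^*=w_t(\ell)$. For the exits this follows from Lemma A.2. For the moves it follows by backward induction from
$$w_t(\ell)=\tfrac12\big(w_{t+1}(\ell^+)+w_{t+1}(\ell^-)\big).$$
The same induction shows that $\mathcal M_0$ has optimal return $w_1(0)$.

**Lookahead values.** We claim that every ladder state at time $t$ and level $\ell$ satisfies
$$V^i=\nu_i(\ell)\quad\text{for }i\ne k,\qquad V^i\le M\quad\text{for }i=k,\qquad\text{whenever }t+i\le T.\tag{5}$$
By Lemma A.2, the same holds at each corridor $\langle\nu(\ell),w\rangle$ reached by a move. We use backward induction on $t$. For $1\le i\le T-t$, the first exit has $Q^i=\nu_i(\ell)$ and the second has $Q^i=\beta_\ell\le\nu_i(\ell)$.

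- For $i=0$, outcomes are fair under random actions. Hence $V^0=\frac14\big(\nu_0(\ell^+)+\nu_0(\ell^-)+\nu_1(\ell)+\beta_\ell\big)=\nu_0(\ell)$.
- For $1\le i<k$, every move has $Q^i=0\le\nu_i(\ell)$.
- For $i=k$, an on-key move has $Q^k=2\ell+2$ or $Q^k=2\ell^-$, according to its outcome. Every other move has $Q^k=\ell^++\ell^-\le2\ell+1$. All these values are at most $M$.
- For $i>k$, every move has $Q^i\le M=\nu_i(\ell)$.

This proves (5).

**Solvability and gap.** Every ladder state has $t+k\le T$, so the case $i=k$ above gives all its values of $Q^k$. They are integers, so the gap is at least 1. At an on-key state, the only greedy action is the on-key move with outcome $+1$, which is optimal. At an off-key state, all actions are optimal. Lemma A.2 covers the corridors.

**Realizability.** Consider an on-key move at time $t$, and let $i\notin\{k,k+1\}$. If $t+i>T$, then $Q^i=Q^*=4M$ for both outcomes. Otherwise (5) gives $Q^i=\nu_{i-1}(\ell')$, which does not depend on $\ell'$. Thus $Q^i$ is blind, and so is $Q^*$.

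Finally, normalize the final rewards by $r\mapsto(r+6M)/(10M)$. The gap becomes at least $1/(20L+10)$ and the optimal return becomes 1. By (4), the null MDP has optimal return $\frac45+\frac15p_1(0)<\frac56$. Lemma A.1 applies. ∎

### B.3 Proof of Proposition 3.5

Define $v^+_i=\mathbf 1[i\ge k-1]$ and $v^-_i=\mathbf 1[i\ge k]$. At time 1, every action draws an outcome. The agent is on-key, since its string is empty. Outcome $+1$ leads to $\langle v^+,10\rangle$, and outcome $-1$ leads to $\langle v^-,2\rangle$.

For $i<T$, the two outcomes give $Q^i=\mathbf 1[i\ge k]$ and $Q^i=\mathbf 1[i\ge k+1]$. So $Q^i$ is blind when $i<T$ and $i\ne k$. If $T>k$, the greedy actions at time 1 are exactly those with outcome $+1$, and the MDP is uniformly $k$-QVI-solvable with gap at least 1. Final rewards lie in $[-12,10]$. After normalization, the gap is at least $1/22$, the optimal return is 1, and the null MDP has optimal return $18/22<5/6$.

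If $k,*\notin I$, then $I$ is finite. Fix $T>\max(I\cup\{k\})$. Since the key is never used, a class of size at most $T$ is $I$-realizable. Lemma A.1 gives a lower bound of $2^{n-5}$ for every $n\ge5$, so $C_I(\Delta)=\infty$.

For the second claim, take $T=n+k+1$ and modify the corridor that follows outcome $-1$. Its actions at times $2,\dots,n+1$ append $b$. Its final step uses $w=10$ if the string equals $\theta$, and $w=2$ otherwise.

In the proof of Lemma A.2, the values with $t+i\le T$ do not involve $w$, so they are unchanged. For $t+i>T$, we have $V^i=V^*\in\{2,10\}$. All values of $Q^k$ are therefore still integers. Both outcomes now give $Q^*=10$, so $Q^*$ and every $Q^i$ with $i\ne k$ are blind. A greedy policy still selects outcome $+1$ and earns 10, so the MDP is $k$-QVI-solvable in the ordinary sense. The optimal return of the null MDP is unchanged. Lemma A.1 gives a lower bound of $2^{n-5}$, with $T$ and $\log|\mathcal H|$ both $O(n)$. Letting $n\to\infty$ completes the proof. ∎

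### B.4 Proof of Lemma 3.6

Policy 1 is a mixture of greedy policies, and Policies 2 and 3 take only optimal actions. All three are therefore optimal.

To count interventions, we begin with an auxiliary lemma. Call a state *critical* if it has a non-greedy action. Let $\Delta'=\Delta/A$, and define
$$y_i(s)=V^k(s)-V^i(s)\ge0\quad(0\le i\le k),\qquad X(s,a)=Q^{k+1}(s,a)-V^k(s).$$

**Lemma B.1.** *Suppose $\Delta_k\ge\Delta$.*

*(i) If $a$ is greedy, then $X(s,a)\ge0$. For any policy and starting state, $E\sum_tX(s_t,a_t)\le1$.*

*(ii) Suppose $1\le i\le k$, $y_i(s)<\Delta'$, and $a$ maximizes $Q^i(s,\cdot)$. Then $a$ is greedy, and $E[y_{i-1}(s')\mid s,a]=y_i(s)+X(s,a)$.*

*(iii) If $y_0(s)<\Delta'$, then $s$ is not critical. For a uniformly random action $a$, we have $E\,y_0(s')=y_0(s)+E\,X(s,a)$.*

*Proof.* (i) The first claim follows from $Q^{k+1}\ge Q^k$. The expected sum telescopes to the expected return minus $V^k$ of the starting state.

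(ii) We have $Q^k(s,a)\ge Q^i(s,a)=V^k(s)-y_i(s)>V^k(s)-\Delta$, so $a$ is greedy. Both sides of the identity equal $Q^{k+1}(s,a)-Q^i(s,a)$.

(iii) At a critical state, $V^0(s)\le\frac1A\sum_aQ^k(s,a)\le V^k(s)-\Delta'$. Both sides of the identity equal $\frac1A\sum_a\big(Q^{k+1}(s,a)-Q^1(s,a)\big)$. ∎

Below, $D$ is the number of interventions from a given starting state. Expectations are under the policy being analyzed unless stated otherwise.

**Policy 1.** This policy intervenes exactly at critical states. Define the potential
$$\Psi(s)=\max_{0\le i\le k}(2A)^{k-i}\big(\Delta'-y_i(s)\big).$$
Since $y_k=0$, we have $\Delta'\le\Psi\le(2A)^k\Delta'$. We claim that at every state,
$$E\big[(2A)^kX(s,a)+\Psi(s')\big]\ge\Psi(s)+\Delta'\,\mathbf 1[s\text{ is critical}].\tag{6}$$

Let $i$ attain the maximum in $\Psi(s)$, so that $y_i(s)<\Delta'$. If $i=0$, then $s$ is not critical and the policy is uniform there. The identity in Lemma B.1(iii) then gives (6).

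If $i\ge1$, let $a$ maximize $Q^i(s,\cdot)$. By Lemma B.1(ii), it is chosen with probability at least $1/A$, and
$$(2A)^kX(s,a)+E[\Psi(s')\mid s,a]\ge(2A)^kX(s,a)+(2A)^{k-i+1}\big(\Delta'-y_i(s)-X(s,a)\big)\ge2A\,\Psi(s).$$
The other greedy actions contribute nonnegative amounts. The left side of (6) is thus at least $2\Psi(s)\ge\Psi(s)+\Delta'$.

Summing (6) along the trajectory and using Lemma B.1(i) gives $\Delta'E[D]\le(2A)^k(1+\Delta')$. Hence $E[D]\le K_1$.

**Policy 2.** This policy may take actions that lower $V^k$. We show that its gains outweigh these losses. Set $\alpha_k=0$. For $i=k,\dots,1$, let $u_i=\alpha_i+2A^2+1$ and $\alpha_{i-1}=2Au_i^2$. Choose
$$\lambda=\Delta'\exp(-A\alpha_0).\tag{7}$$
Measure values in units of $\lambda$ by writing
$$z_i(s)=y_i(s)/\lambda,\qquad g(s)=\max_{a\text{ optimal}}X(s,a)/\lambda.$$
For an optimal action, $\xi(s,a)=\lambda g(s)-X(s,a)$. Greedy actions are optimal and have $X\ge0$. Therefore $g\ge0$, and every greedy action has $\xi\le\lambda g$. The weights that define the policy sum to a number in $[1,A]$. This gives three facts.

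1. Every greedy action has probability at least $1/\big(A(1+g(s))\big)$.
2. If $s$ is not critical and $g(s)\le1$, the policy is uniform at $s$.
3. $E\,X(s,a)\ge\lambda g(s)/A-A\lambda\,\mathbf 1[s\text{ is critical}]$.

For fact 3, an action attaining $g(s)$ has probability at least $1/A$. Each other action contributes at least $-\pi(a\mid s)\,\xi(s,a)\ge-\lambda$, and contributes at least 0 if $s$ is not critical.

Let $\phi_i(z)=\alpha_i-z$ for $1\le i\le k$, and let $\phi_0(z)=\alpha_0-\frac1A\ln(1+z)\ge\alpha_0-z$. Define a new potential $\Phi(s)=\max_i\phi_i(z_i(s))$, which lies in $[0,\alpha_0]$. We claim that
$$g(s)+E\,\Phi(s')\ge\Phi(s)+2A^2\,\mathbf 1[s\text{ is critical}].\tag{8}$$
Let $i$ attain the maximum in $\Phi(s)$. Since $\phi_i(z_i(s))\ge0$, we have $z_i(s)<\exp(A\alpha_0)$. That is, $y_i(s)<\Delta'$.

*Case $i\ge1$.* Here $z_i(s)\le\alpha_i$ and $\Phi(s)\le\alpha_i$. If $g(s)\ge\alpha_i+2A^2$, then (8) is immediate. Otherwise $1+g(s)<u_i$. Let $a$ maximize $Q^i(s,\cdot)$. By Lemma B.1(ii) and fact 1, it has probability at least $1/(Au_i)$, and
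$$E[\Phi(s')\mid s,a]\ge\alpha_{i-1}-z_i(s)-g(s)\ge2Au_i^2-2u_i\ge Au_i^2 .$$
Since $\Phi\ge0$, we get $E\,\Phi(s')\ge u_i\ge\Phi(s)+2A^2$.

*Case $i=0$.* By Lemma B.1(iii), the state is not critical, so all its actions are optimal. The same lemma shows that a uniformly random action gives $E\,z_0(s')\le z_0(s)+g(s)$. If $g(s)\le1$, the policy is uniform. If $g(s)>1$, each action has at most $A$ times its uniform probability, so the bound holds with an extra factor of $A\le A^{g(s)}$. In both cases,
$$1+E\,z_0(s')\le A^{g(s)}\big(1+g(s)\big)\big(1+z_0(s)\big)\le\exp\big(Ag(s)\big)\big(1+z_0(s)\big),$$
where the last step uses $1+\ln A\le A$. Since $\phi_0$ is convex,
$$E\,\Phi(s')\ge\phi_0\big(E\,z_0(s')\big)\ge\Phi(s)-g(s).$$
This proves (8).

Let $\Gamma=E\sum_tg(s_t)$, and let $\kappa$ be the expected number of critical states visited. Summing fact 3 and using Lemma B.1(i) gives $\Gamma\le A/\lambda+A^2\kappa$. Summing (8) gives $2A^2\kappa\le\Gamma+\alpha_0\le\Gamma+1/\lambda$. Combining the two yields $A^2\kappa\le(A+1)/\lambda$. Therefore $\kappa\le1/\lambda$ and $\Gamma\le(2A+1)/\lambda$. By fact 2, $E[D]\le\kappa+\Gamma\le K_2$.

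**Policy 3.** We compare this policy with an auxiliary policy $\mu$ that keeps a counter $i$, initially 0. At each state $s$, the policy $\mu$ first *resets* the counter to $k$ if $y_i(s)\ge\Delta'$. Then, if $i\ge1$, it takes the first maximizer of $Q^i(s,\cdot)$ and decreases $i$ by one; we call this a *planned* step. If $i=0$, it takes a uniformly random action.

Under $\mu$, taking an action preserves the expectation of the accumulated reward plus $V^i(s)$. Each reset increases this quantity by at least $\Delta'$. The expected number of resets is therefore at most $1/\Delta'$, and the expected number of planned steps is at most $kA/\Delta$. By Markov's inequality, $\mu$ takes fewer than $n_0$ planned steps with probability at least $1/2$.

Whenever $\mu$ acts, $y_i(s)<\Delta'$. By Lemma B.1(ii), its planned actions are greedy and hence optimal, so Policy 3 gives each of them probability at least $1/A$. By Lemma B.1(iii), its other steps occur at non-critical states, where Policy 3 is also uniform.

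The counter is determined by the trajectory. A trajectory of $\mu$ with fewer than $n_0$ planned steps therefore has $D<n_0$, and it is at least $A^{-n_0}$ times as likely under Policy 3 as under $\mu$. Hence, from every state, Policy 3 satisfies
$$P(D<n_0)\ge\tfrac12A^{-n_0}.$$
Restarting this argument after every $n_0$ interventions, by the strong Markov property, gives $P(D\ge rn_0)\le(1-\frac12A^{-n_0})^r$. Thus
$$E[D]\le n_0\sum_{r\ge0}P(D\ge rn_0)\le2n_0A^{n_0}=K_3.\qquad∎$$

### B.5 Proof of Theorem 3.7

By realizability, $\Pi$ contains Policy $p$, which we denote $\pi^\circ$. By Lemma 3.6 and Markov's inequality, from any state it makes $\lceil2K_p\rceil$ or more interventions with probability at most $1/2$. The strong Markov property then gives $P_{\pi^\circ}(D\ge\tau)\le\epsilon/2$.

For any $\pi\in\Pi$, the product in $Z_\pi$ is the likelihood ratio of $\pi$ to the random policy. Hence
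$$E[Z_\pi]=E_\pi\Big[\mathbf 1[D_\pi<\tau]\sum_tR(s_t,a_t)\Big]\le J(\pi),\qquad E[Z_{\pi^\circ}]\ge J^*-\epsilon/2 .$$
Each factor in the product is at most $A$, and equals 1 where $\pi$ is uniform. So $0\le Z_\pi\le A^\tau$ and $E[Z_\pi^2]\le A^\tau$.

By Bernstein's inequality and a union bound over $\Pi$, the stated number of episodes estimates every $E[Z_\pi]$ to within $\epsilon/4$ with probability at least $1-\delta$. On this event, the returned policy $\hat\pi$ satisfies
$$J(\hat\pi)\ge E[Z_{\hat\pi}]\ge E[Z_{\pi^\circ}]-\epsilon/2\ge J^*-\epsilon.\qquad∎$$

### B.6 Proof of Theorem 3.2

Part (a) follows from (1), and part (d) from Proposition 3.5. The upper bounds in (b) and (c) follow from Theorem 3.7, because $K_1$ and $K_2$ are $O(1/\Delta)$ and $K_3=\exp(O(1/\Delta))$.

For the lower bound in (b), apply Theorem 3.3 with $j\in[k]\setminus I$ and $n=\lfloor1/(64\Delta)\rfloor$. For (c), apply Theorem 3.4 with $L=\lfloor(1/\Delta-80)/160\rfloor$ and $n=\lfloor\frac14(3/2)^L\rfloor$. In both cases $T$ and $\log|\mathcal H|$ are $O(n)$, so $C_I(\Delta)=\Omega(2^n/n^6)$.

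Now remove the uniformity requirement. The lower bounds remain valid. The bound (1) and the analysis of Policy 1 do not use uniformity, which settles the cases with $k\in I$. Proposition 3.5 settles the rest. ∎

### B.7 Proof of Corollary 3.8

Since $k\le A^{k/2}$, we have
$$k/\Delta_k\le A^{\bar H_k/2}\le(\log T)^{1-\eta/2}.$$
Thus $K_3=T^{o(1)}$, with a bound that does not depend on $k$. Policy 3 does not depend on $k$ either, so Theorem 3.7 gives the first claim.

For the second, apply Theorem 3.4 with $k=1$, $n=T-1$, and $L=\lceil\log_{3/2}(4n)\rceil$. Then $\bar H_1\le1+2\log_A(160L+80)=2\log_A\log T+O(1)$. ∎
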